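\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,braket}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\xv}{\boldsymbol{x}}
\newcommand{\zv}{\boldsymbol{z}}
\newcommand{\pv}{\boldsymbol{p}}
\newcommand{\sv}{\boldsymbol{s}}
\newcommand{\xiv}{\boldsymbol{\xi}}
\newcommand{\Xv}{\boldsymbol{X}}
\newcommand{\Pv}{\boldsymbol{P}}
\newcommand{\betav}{\boldsymbol{\beta}}
\newcommand{\gammav}{\boldsymbol{\gamma}}
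\newcommand{\Gcl}{G^{\mathrm{cl}}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Fr}{Fr}

\title{Can Interference Help CV-QAOA at Fixed Depth?\\
Polynomial and Periodic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We ask how much interference can lower the cost reached by the
Continuous-Variable Quantum Approximate Optimization Algorithm (CV-QAOA).
Bharadwaj, Luo and Zhou dequantized one layer acting on a point-like state. For
polynomial costs, we treat every depth and every initial width. We prove that the
optimality gap of $p$-step CV-QAOA is within a constant factor of the gap of $p$
steps of classical gradient descent with momentum, run with the same angles from a
Gaussian start. The constant depends only on the dimension, the degree and the
depth, and no semiclassical assumption is made. For rotated separable costs it is
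also independent of the dimension. The proof reduces the Heisenberg equations
modulo a prime, and does not give the constant explicitly. It follows that
$p$-step CV-QAOA can drive the gap of a polynomial to zero exactly when one
classical trajectory can. In particular, no finite depth suffices when the initial
state is centered at a false minimum. The Rotated Double Well problem, which one
layer solves, needs more than $d/2$ layers in dimension $d$ after almost every
shift. Finally, we show that the comparison fails by an unbounded factor beyond
polynomials. By the Talbot effect, two layers with fixed angles minimize every
rotated and shifted Rastrigin function in every dimension.
\end{abstract}

\tableofcontents

\section{Introduction}

Quantum algorithms for continuous optimization replace the iterate of a descent
method by a wavefunction on $\RR^d$. A wave can occupy many basins at once and
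interfere with itself, so one may hope that it reaches minima which a classical
particle misses. A simple algorithm of this kind is the CV-QAOA of Verdon
\emph{et al.}~\cite{verdon}, modeled on the discrete QAOA~\cite{fgg}, which
alternates cost phases with free evolution. Bharadwaj, Luo and Zhou~\cite{blz}
recently made the initial width a variational parameter and showed that finitely
many layers can then drive the optimality gap to zero. They need $d$ layers for a
strictly convex quadratic, and one layer for the quartic Rotated Double Well (RDW)
of Leng \emph{et al.}~\cite{leng}. They also showed that one layer on a point-like
state can be dequantized. That argument needs the state to stay nearly Gaussian,
which leaves deeper circuits and delocalized states as the places to look for
quantum effects.

In this paper, we ask a question that makes sense in all of these regimes.
\emph{If the same angles are applied to a classical particle, how different can
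the optimality gap be?} One might expect no relation, since large angles produce
strongly non-Gaussian states and arbitrarily large quantum corrections. We prove
that for polynomial costs the two gaps nevertheless agree up to a constant factor,
uniformly over all angles, widths and coefficients. Lower bounds for CV-QAOA then
reduce to questions about a classical recursion. For a quadratic bowl with a
periodic ripple the answer is different: interference removes the ripple in two
layers.

\subsection{CV-QAOA and its classical counterpart}

Let $\hat\xv,\hat\pv$ be the positions and momenta of $d$ modes, with
$[\hat x_a,\hat p_b]=i\delta_{ab}$, and let $\hat B=\hat\pv^2/2$. For a cost
$C:\RR^d\to\RR$, angles $\betav,\gammav\in\RR^p$ and a width $\sigma>0$, the
$p$-step CV-QAOA of~\cite{blz} measures the position in the state
\begin{equation}\label{eq:ansatz}
e^{-i\beta_p\hat B}e^{-i\gamma_pC(\hat\xv)}\cdots
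e^{-i\beta_1\hat B}e^{-i\gamma_1C(\hat\xv)}\ket{\sigma},
\qquad
\braket{\xv|\sigma}=(2\pi\sigma^2)^{-d/4}e^{-|\xv|^2/(4\sigma^2)} .
\end{equation}
We write $\braket{q}$ for the expectation of a function $q$ of the outcome.

\begin{definition}[Classical counterpart]\label{def:classical}
\emph{Momentum descent} with angles $(\betav,\gammav)$ is the recursion
\begin{equation}\label{eq:descent}
\xiv_j=\xiv_{j-1}-\gamma_j\nabla C(\xv_{j-1}),\qquad
\xv_j=\xv_{j-1}+\beta_j\xiv_j\qquad(1\le j\le p).
\end{equation}
The \emph{classical ensemble} starts from independent
$\xv_0\sim N(0,\sigma^2I)$ and $\xiv_0\sim N(0,I/(4\sigma^2))$, which is the
Wigner distribution of $\ket\sigma$. We write $\EE$ for its expectation. The
\emph{central trajectory} $\bar\xv_0,\dots,\bar\xv_p$ starts from
$\xv_0=\xiv_0=0$.
\end{definition}

Both classical procedures use $p$ gradient evaluations. For $C$ bounded below,
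the best quantum and classical gaps at depth $p$ are
\[
G_p(C)=\inf_{\betav,\gammav,\sigma}\braket{C}-\inf C,
\qquad
\Gcl_p(C)=\inf_{\betav,\gammav}C(\bar\xv_p)-\inf C .
\]
We say that $p$-step CV-QAOA \emph{solves} $C$ if $G_p(C)=0$. This is the sense in
which quadratics and the RDW are solved in~\cite{blz}. The parameters may depend
on $C$ in any way, which only strengthens our lower bounds.

\subsection{Summary of results}

Our main result compares the quantum and classical gaps. Its formal versions are
Theorem~\ref{thm:main} and Corollary~\ref{cor:gap}.

\begin{thm}[Informal: interference changes a polynomial gap by a bounded factor]
There is a constant $K=K(d,k,p)$ such that, for every polynomial $C$ on $\RR^d$ of
degree at most $k$ that is bounded below, and for all $\betav,\gammav,\sigma$,
\[
K^{-1}\bigl(\EE\,C(\xv_p)-\inf C\bigr)\le\braket{C}-\inf C
\le K\bigl(\EE\,C(\xv_p)-\inf C\bigr).
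\]
Moreover, $G_p(C)\le\Gcl_p(C)\le K\,G_p(C)$.
\end{thm}

The classical value $\Gcl_p$ is approached by point-like states. Hence a
delocalized state never reduces the depth needed to solve a polynomial. For $p=1$,
the gradient-alignment condition that is sufficient by~\cite[Theorem~3.2]{blz}
turns out to be necessary. If the origin is a suboptimal critical point, then no
finite depth suffices, however low or thin the barrier around it may be.

We next consider two instances of the shifted family
in~\cite[Section~5.2]{blz}.

\begin{problem}[Rotated and shifted separable cost]\label{prob}
Given a profile $w:\RR\to\RR$, a rotation $R\in\mathbf O(d)$ and a shift
$\sv\in\RR^d$, minimize
\[
C_{R,\sv}(\xv)=\sum_{j=1}^dw(z_j),\qquad \zv=R\xv+\sv .
\]
In the \emph{shifted RDW} problem, $w$ is a quartic with two local minima of
different values. In the \emph{Rotated Rastrigin} problem,
$w(z)=z^2/2+A(1-\cos z)$ with $A>0$.
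\end{problem}

\begin{thm}[Informal: a shift forces linear depth on the RDW]
For almost every shift, CV-QAOA needs more than $d/2$ layers to solve the shifted
RDW. For a random shift and fixed depth, every choice of parameters has gap
$\Omega(d)$ and success probability $e^{-\Omega(d)}$.
\end{thm}

\begin{thm}[Informal: two layers solve the Rotated Rastrigin problem]
One fixed choice of four angles gives gap $O(d/\sigma^2)$ for every $d$, $R$ and
$\sv$. The classical ensemble with these angles has gap $\Omega(d)$ as
$\sigma\to\infty$.
\end{thm}

These are made precise in Theorems~\ref{thm:rdw} and~\ref{thm:talbot}.
Table~\ref{tab} collects the depths.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|l}
\toprule
\textbf{Cost} & \textbf{Layers needed to solve it} & \textbf{Reference}\\
\midrule
RDW with $\sv=0$ and $w'(0)\ne0$ & $1$ & \cite[Corollary~3.3]{blz}\\
RDW, almost every $\sv$ & more than $d/2$ & Theorem~\ref{thm:rdw}\\
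Polynomial with a false minimum at $0$ & no finite number & Corollary~\ref{cor:one}\\
Rotated Rastrigin, every $\sv$ & at most $2$ & Theorem~\ref{thm:talbot}\\
\bottomrule
\end{tabular}
\caption{Depth of CV-QAOA when all angles and the initial width are optimized.}
\label{tab}
\end{table}

\subsection{Related work}

Verdon \emph{et al.}~\cite{verdon} observed that the Heisenberg equations of
CV-QAOA have the form of momentum descent. This does not identify expectation
values, because the operators in those equations do not commute. The classical
ensemble is known in physics as the truncated Wigner
approximation~\cite{polkovnikov}. Its usual justifications~\cite{hepp,br}
require a small effective Planck constant, as does the dequantization
in~\cite[Proposition~3.4]{blz}. Our estimate is multiplicative and has no small
parameter.

Polynomial observables in several classes of bosonic circuits can be computed by
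expanding the evolved operator~\cite{upreti,barligea}. Such algorithms evaluate a
given circuit, whereas we bound what all circuits of a given depth can achieve. We
do not approximate the output distribution, so there is no conflict with the
sampling hardness discussed in~\cite{verdon}. We know of no earlier depth lower
bound for CV-QAOA on a nonconvex cost.

The closest mathematical work is that of Belov-Kanel and Kontsevich~\cite{bkk}.
In our language, they proved that a product of Gaussian and polynomial phase gates
acts trivially on $(\hat\xv,\hat\pv)$ if and only if the corresponding classical
map is the identity. Their method, also developed by Tsuchimoto~\cite{tsuchimoto},
uses the center of the Weyl algebra in positive characteristic.
Lemma~\ref{lem:frobenius} below is a form of~\cite[Proposition~3]{bkk}. We add two
steps: we turn this identity into an inequality that is uniform over real
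parameters, and we pass from operators to expectation values. The second step uses
local nilpotence of commutators, a standard tool since Dixmier~\cite{dixmier}.

For rotated separable functions such as Rastrigin's, polynomial query bounds are
known for the real-space adiabatic algorithm~\cite{herman} and for annealed
Langevin dynamics~\cite{ozgul}. Our two-layer circuit rests on the self-imaging of
periodic waves, known as the Talbot effect~\cite{berry}, which also underlies
quantum resonance in the kicked rotor~\cite{izrailev}.

\subsection{Outline of the paper}

Section~\ref{sec:poly} states the comparison theorem and derives it from two
propositions. Section~\ref{sec:which} characterizes the polynomials that can be
solved at a given depth. Sections~\ref{sec:rdw} and~\ref{sec:rastrigin} treat the
shifted RDW and Rastrigin problems, and Section~\ref{sec:outlook} discusses what
remains open. The two propositions are proved in the appendices.

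\section{Polynomial functions in arbitrary dimension}\label{sec:poly}

In this section, we work with the more general circuits
\begin{equation}\label{eq:circuit}
U=e^{-iT_p(\hat\pv)}e^{-iV_p(\hat\xv)}\cdots e^{-iT_1(\hat\pv)}e^{-iV_1(\hat\xv)},
\end{equation}
applied to $\ket\sigma$. The classical ensemble and the central trajectory are as
in Definition~\ref{def:classical}, with the recursion
\begin{equation}\label{eq:cl}
\xiv_j=\xiv_{j-1}-\nabla V_j(\xv_{j-1}),\qquad
\xv_j=\xv_{j-1}+\nabla T_j(\xiv_j).
\end{equation}
CV-QAOA is the case $V_j=\gamma_jC$ and $T_j(\xiv)=\beta_j|\xiv|^2/2$. The class
\eqref{eq:circuit} also contains the gradient-driven variant of~\cite{blz}. It
contains harmonic mixers too, since a phase-space rotation is a product of
boundedly many shears.

\subsection{The comparison theorem}

\begin{thm}[Quantum and classical expectations are comparable]\label{thm:main}
For all integers $d,p\ge1$ and $k\ge2$ there is $K=K(d,k,p)$ with the following
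property. Let $V_1,T_1,\dots,V_p,T_p$ and $q$ be real polynomials on $\RR^d$ of
degree at most $k$, with $q\ge0$, and let $\sigma>0$. Then, in the state
$U\ket\sigma$:
\begin{enumerate}
\item[(i)] $K^{-1}\,\EE\,q(\xv_p)\le\braket{q}\le K\,\EE\,q(\xv_p)$;
\item[(ii)] $q(\bar\xv_p)\le K\braket{q}$;
\item[(iii)] the measured position satisfies $q(\xv)\ge\frac12\braket{q}$ with
probability at least $1/K$.
\end{enumerate}
\end{thm}

For example, take $q(\xv)=|\xv-\braket{\xv}|^2$ in (ii). The central trajectory
then ends within $\sqrt K$ standard deviations of the quantum mean, however strong
the nonlinear gates are. Part (iii) says that a large expected cost cannot be due
only to rare outliers.

We need the following standard rule~\cite{verdon,blz}.

\begin{lemma}[Heisenberg recursion]\label{lem:heis}
Let $V_j,T_j$ be smooth real functions whose derivatives of all orders grow at most
polynomially. Let $U_j$ be the product of the first $j$ layers of
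\eqref{eq:circuit}, and put $\Xv_j=U_j^\dagger\hat\xv U_j$ and
$\Pv_j=U_j^\dagger\hat\pv U_j$. On Schwartz functions,
\begin{equation}\label{eq:heis}
\Pv_j=\Pv_{j-1}-\nabla V_j(\Xv_{j-1}),\qquad
\Xv_j=\Xv_{j-1}+\nabla T_j(\Pv_j).
\end{equation}
\end{lemma}

\begin{proof}
Each gate preserves Schwartz space. The product rule gives
$e^{iV(\hat\xv)}\hat\pv e^{-iV(\hat\xv)}=\hat\pv-\nabla V(\hat\xv)$, and in Fourier
space it gives $e^{iT(\hat\pv)}\hat\xv e^{-iT(\hat\pv)}=\hat\xv+\nabla T(\hat\pv)$.
Apply these to layer $j$ and conjugate by $U_{j-1}$.
\end{proof}

The change of variables $\xv=\sqrt2\sigma\xv'$, $\xiv=\xiv'/(\sqrt2\sigma)$
preserves the form of \eqref{eq:circuit} and \eqref{eq:cl} and all degrees. In
proving Theorem~\ref{thm:main} we may therefore assume that the initial state is
the vacuum $\phi(\xv)=\pi^{-d/4}e^{-|\xv|^2/2}$, and that all coordinates of
$(\xv_0,\xiv_0)$ have variance $1/2$. Define
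\begin{equation}\label{eq:Yy}
Y=q(\Xv_p)=\sum_{\alpha,\mu}Y_{\alpha\mu}\,\hat\xv^\alpha\hat\pv^\mu,
\qquad
y=q(\xv_p)=\sum_{\alpha,\mu}y_{\alpha\mu}\,\xv_0^\alpha\xiv_0^\mu,
\end{equation}
where $\alpha,\mu$ are multi-indices. Both have degree at most $D=k^{2p+1}$. Let
$\|Y\|$ and $\|y\|$ be the Euclidean norms of their coefficient vectors.

\begin{prop}[The coefficient norms are comparable]\label{prop:coef}
There is $K_1=K_1(d,k,p)$ such that $K_1^{-1}\|y\|\le\|Y\|\le K_1\|y\|$ for all real
polynomials $V_j,T_j,q$ of degree at most $k$.
\end{prop}

\begin{prop}[The vacuum detects every coefficient]\label{prop:vac}
There is $K_2=K_2(d,k,p)$ such that, if in addition $q\ge0$, then
$K_2^{-1}\|Y\|\le\braket{\phi|Y|\phi}\le\|Y\phi\|_{L^2}\le K_2\|Y\|$.
\end{prop}

\paragraph{Proof sketch of the propositions.}
If Proposition~\ref{prop:coef} failed, it would fail along a curve of parameters
given by Laurent series in a variable $t$. Then $Y$ and $y$ would have different
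orders in $t$. This involves finitely many numbers, so it remains true modulo a
suitable prime $\ell$. But in characteristic $\ell$, the coefficients of $Y^\ell$
are exactly the $\ell$th powers of the coefficients of $y$, so the orders agree.

Proposition~\ref{prop:vac} is false for general positive operators, as the number
operator shows. What excludes such examples is that $Y$ is conjugate to a function
of position, so repeated commutators with $Y$ annihilate every polynomial in
$\hat\xv,\hat\pv$. A symmetric operator with this property that annihilates the
vacuum must vanish, and compactness gives a uniform bound. Complete proofs are in
Appendices~\ref{app:coef} and~\ref{app:vac}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The map $f\mapsto\EE|f(\xv_0,\xiv_0)|$ is a norm on the polynomials of degree at
most $D$. Since $y\ge0$, it follows that $\EE\,q(\xv_p)=\EE|y|$ is within a constant
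factor of $\|y\|$. By the two propositions, so is $\braket q=\braket{\phi|Y|\phi}$.
This proves (i). For (ii), note that $q(\bar\xv_p)=y_{00}\le\|y\|$. Finally,
Proposition~\ref{prop:vac} gives
$\braket{q^2}=\|Y\phi\|_{L^2}^2\le K_2^4\braket q^2$. By the Paley--Zygmund
inequality, the event in (iii) has probability at least $1/(4K_2^4)$.
\end{proof}

\subsection{Dependence on the dimension}

For costs that are sparse in some orthonormal basis, the constant does not grow
with $d$.

\begin{cor}[Rotated sparse polynomials]\label{cor:sparse}
Let $C$ be a polynomial of degree at most $k$. Suppose that, in coordinates
$\zv=R\xv$ with $R\in\mathbf O(d)$, each $\partial C/\partial z_a$ depends on at
most $m$ coordinates. Let $q$ be a sum of nonnegative polynomials of degree at most
$k$, each depending on at most $m$ of these coordinates. Then parts (i) and (ii) of
Theorem~\ref{thm:main} hold for CV-QAOA on $C$ with a constant depending only on
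$m,k,p$.
\end{cor}

\begin{proof}
The mixer and the initial distributions are rotation invariant, so take $R=I$. By
linearity it suffices to treat one summand of $q$. Let $S_p$ be its set of
coordinates. Obtain $S_{j-1}$ from $S_j$ by adding the coordinates that occur in
$\partial_aC$ for $a\in S_j$. Then $|S_0|\le m(m+1)^p$. Set the coordinates outside
$S_0$ to zero in $C$. By induction on $j$, this does not change the components in
$S_j$ of the $j$th quantum or classical iterate. Now apply Theorem~\ref{thm:main} to
the modes in $S_0$.
\end{proof}

This applies to $q=C-\min C$ for every rotated separable polynomial that is bounded
below, and for the rotated Rosenbrock function.

\begin{rem}[General observables]\label{rem:dim}
For unrestricted $q$, some dependence on $d$ is necessary. Take one layer with
$V=\sum_ax_a^3/3$ and $T=|\xiv|^2/2$, acting on the vacuum. The Weyl symbol of
$(\hat p+g(\hat x))^3$ is $(\xi+g)^3-g''/4$, and here $g(x)=x-x^2$. So the quantum
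third moment $m_3$ of each output coordinate exceeds the classical one by $1/2$. For
$q=(\sum_a(x_a^3-m_3))^2$, independence gives $\braket q=O(d)$, while
$\EE\,q(\xv_1)\ge d^2/4$.
\end{rem}

\section{Which polynomials can $p$-step CV-QAOA solve?}\label{sec:which}

We now optimize over the parameters. The outcome is governed by the central
trajectory alone.

\begin{cor}[Dequantizing the optimal gap]\label{cor:gap}
If $C$ is a polynomial of degree at most $k$ that is bounded below, then
\[
G_p(C)\le\Gcl_p(C)\le K(d,k,p)\,G_p(C).
\]
Thus $p$-step CV-QAOA solves $C$ if and only if $\Gcl_p(C)=0$. In that case it does
so with $\sigma\to0$.
\end{cor}

\begin{proof}
The second inequality is Theorem~\ref{thm:main}(ii) for $q=C-\inf C$. For the first,
fix $(\betav,\gammav)$ and run CV-QAOA with angles $(h\betav,\gammav/h)$ and
$\sigma^2=h/2$. The operators $(\Xv_j,h\Pv_j)$ obey \eqref{eq:descent} with the
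original angles, starting from $(\hat\xv,h\hat\pv)$. Expand $C(\Xv_p)$ as a sum of
words in $\hat\xv$ and $h\hat\pv$, without reordering. The coefficients do not
depend on $h$, and the constant term is $C(\bar\xv_p)$. A word of length $n$ has
expectation $O(h^{n/2})$ in $\ket\sigma$. Hence $\braket C\to C(\bar\xv_p)$ as
$h\to0$.
\end{proof}

\begin{cor}[One layer, and critical starting points]\label{cor:one}
Let $C$ be as in Corollary~\ref{cor:gap}.
\begin{enumerate}
\item[(a)] One-step CV-QAOA solves $C$ if and only if $\lambda\nabla C(0)$ is a
global minimizer for some $\lambda\in\RR$.
\item[(b)] If $\nabla C(0)=0$, then $G_p(C)\ge(C(0)-\inf C)/K(d,k,p)$ for every $p$.
\end{enumerate}
\end{cor}

\begin{proof}
For (a), we have $\bar\xv_1=-\beta_1\gamma_1\nabla C(0)$, and a polynomial in one
variable that is bounded below attains its infimum. For (b), the central trajectory
stays at the origin.
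\end{proof}

Part (b) covers every even polynomial, including the usual quartic objectives for
phase retrieval and matrix factorization. It is consistent with adiabatic
convergence as $p\to\infty$, because $K$ depends on $p$.

A circuit of fixed depth also cannot divide the wavefunction sharply between two
wells. In particular, it cannot prepare arbitrarily large cat states with
arbitrarily high fidelity, even with unlimited squeezing and gate strengths.

\begin{cor}[No sharp splitting]\label{cor:cat}
For all $d,k,p$ there is $c>0$ such that no state $U\ket\sigma$ as in
Theorem~\ref{thm:main} gives probability at least $\frac12-c$ to both events
$|x_1-a|\le ca$ and $|x_1+a|\le ca$, for any $a>0$.
\end{cor}

\begin{proof}
Assume $k\ge4$, and take a sequence of counterexamples with $c\to0$. The polynomial
$q=(x_1^2/a^2-1)^2$ is at most $9c^2$ with probability at least $1-2c$. By
Theorem~\ref{thm:main}(iii), $\braket q\le18c^2$ once $2c<1/K$. Let $g$ be the first
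coordinate of $\xv_p/a$, viewed as a polynomial of bounded degree in the normalized
initial data. By (i), $\EE(g^2-1)^2\to0$. So a subsequence of the $g$ converges to a
polynomial whose square is $1$, say to the constant $1$. Applying (i) again gives
$\braket{(x_1/a-1)^2}\to0$, which contradicts the mass near $-a$.
\end{proof}

\section{The shifted Rotated Double Well problem}\label{sec:rdw}

In this section, $w$ is a quartic with global minimizer $z_*$ and a second, higher
local minimum at $z_\circ$. The one-layer solution of~\cite{blz} uses the fact that
all hidden coordinates start at the same point. A shift separates them, and the
same angles must then bring $d$ different points to $z_*$.

\begin{thm}[Depth lower bounds for the shifted RDW]\label{thm:rdw}
\leavevmode
\begin{enumerate}
\item[(a)] If $1\le p\le d/2$, then for Lebesgue almost every $\sv\in\RR^d$ and
every $R$, we have $G_p(C_{R,\sv})>0$.
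\item[(b)] Fix $p$ and $b>0$. There is $c=c(w,p,b)>0$ such that the following holds
with probability $1-e^{-\Omega(d)}$ over a uniform shift $\sv\in[-b,b]^d$. For all
$R,\betav,\gammav,\sigma$, the gap is at least $cd$, and the output satisfies
$\max_j|z_j-z_*|<c$ with probability at most $e^{-cd}$.
\end{enumerate}
\end{thm}

\begin{proof}
In the coordinates $\zv$, the quantum state and the classical recursion split into
$d$ independent factors. The $j$th factor is the one-dimensional algorithm for $w$,
centered at $s_j$. Let $\theta=(\betav,\gammav)$, and let $f_\theta(s)$ be the final
position of momentum descent on $w$ started at rest from $s$. Then
$g_\theta=f_\theta-z_*$ is a polynomial in $s$ of degree at most $n=3^p$, with
coefficients polynomial in $\theta$. A particle at rest at $z_\circ$ never moves, so
\begin{equation}\label{eq:pinned}
g_\theta(z_\circ)=z_\circ-z_*\ne0\qquad\text{for every }\theta .
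\end{equation}

(a) By \eqref{eq:pinned}, the coefficient norm $\|g_\theta\|$ is bounded below by a
positive constant. The polynomial $g_\theta$ is unchanged by
$(\betav,\gammav)\mapsto(\lambda\betav,\gammav/\lambda)$, and $\betav=0$ has the same
effect as $\gammav=0$. We may therefore restrict to $|\betav|=1$. Hence the closure
$\mathcal F$ of $\{g_\theta/\|g_\theta\|\}$ is a compact semialgebraic set of
dimension at most $2p-1$. Here we use that semialgebraic images and closures do not
increase dimension~\cite[Section~2.8]{bcr}.

Suppose $G_p(C_{R,\sv})=0$. By Corollary~\ref{cor:gap}, there is a sequence of angles
with $g_\theta(s_j)\to0$ for every $j$. Any limit point $g\in\mathcal F$ of
$g_\theta/\|g_\theta\|$ is then a nonzero polynomial that vanishes at
$s_1,\dots,s_d$. The semialgebraic set
\[
\{(g,\sv)\in\mathcal F\times\RR^d:\ g(s_1)=\dots=g(s_d)=0\}
\]
has finite fibers over $\mathcal F$, so its dimension is at most $2p-1<d$. Its
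projection to $\RR^d$ has measure zero.

(b) Fix $n+1$ disjoint closed subintervals of $[-b,b]$ of positive length. There is
$c_1>0$ such that every $g_\theta$ satisfies $|g_\theta|\ge c_1$ throughout at least
one of them. Indeed, if each interval contains a point where $|g_\theta|<c_1$, then
Lagrange interpolation at these points gives $|g_\theta(z_\circ)|=O(c_1)$. For small
$c_1$ this contradicts \eqref{eq:pinned}.

By the Chernoff bound, with probability $1-e^{-\Omega(d)}$ every interval contains
at least $c_2d$ of the $s_j$, for a constant $c_2>0$. On this event, every $\theta$
has at least $c_2d$ indices $j$ with $|g_\theta(s_j)|\ge c_1$. Apply
Theorem~\ref{thm:main}(ii) and (iii) to each such factor, with $q=(z_j-z_*)^2$ and
$K=K(1,4,p)$. The measured coordinate satisfies $|z_j-z_*|\ge c_1/\sqrt{2K}$ with
probability at least $1/K$. These events are independent, so the probability that
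none occurs is at most $e^{-c_2d/K}$. On each event, $w(z_j)-w(z_*)$ is at least a
positive constant, which gives the bound on the gap.
\end{proof}

\section{Beyond polynomials: the Rotated Rastrigin problem}\label{sec:rastrigin}

We now show that the comparison does not extend to real-analytic costs. Let
\begin{equation}\label{eq:ripple}
w(z)=\tfrac12z^2+u(z),\qquad u(z)=\sum_{n\in\ZZ}u_ne^{inz},\qquad
A=\sum_nn^2|u_n|,
\end{equation}
where $u$ is smooth, even and $2\pi$-periodic, with $u\ge u(0)=0$. Then
$\min C_{R,\sv}=0$. The Rastrigin profile is $u(z)=A(1-\cos z)$. Up to a change of
units, the standard benchmark has $A=20\pi^2$.

\begin{thm}[Two layers remove an even periodic ripple]\label{thm:talbot}
Let $w$ be as in \eqref{eq:ripple}, and take
\[
\gamma_1=\frac1{2\pi},\qquad\beta_1=4\pi,\qquad
\gamma_2=-\frac1{2\pi},\qquad\beta_2=-\pi .
\]
Then for all $d$, $R$, $\sv$ and $\sigma$,
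\[
\braket{C_{R,\sv}}\le\frac{\pi^2(1+A)(1+2A)^2}{8}\,\frac d{\sigma^2}.
\]
For the Rastrigin profile, the classical ensemble with the same angles satisfies
$\liminf_{\sigma\to\infty}\EE\,C_{R,\sv}(\xv_2)\ge c_Ad$, where $c_A>0$ depends only
on $A$.
\end{thm}

Each cost unitary acts as a lens combined with a grating. The first layer forms an
inverted Talbot image of its grating. The second grating cancels this image, and
the remaining curvature focuses the wave on the minimizer.

\begin{proof}
It suffices to treat one hidden coordinate. Its initial state $\psi$ is a Gaussian
centered at $s_j$, with $\|\hat p\psi\|=1/(2\sigma)$. Substituting the angles in
Lemma~\ref{lem:heis} gives the positions after one and two layers:
\begin{equation}\label{eq:Z}
Z_1=-\hat z+4\pi\hat p-2u'(\hat z),\qquad
Z_2=\pi\hat p-\tfrac12\bigl(u'(\hat z)+u'(Z_1)\bigr).
\end{equation}
With $F=e^{-iu(\hat z)/(2\pi)}$, we have $Z_1=F^\dagger(-\hat z+4\pi\hat p)F$. For an
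integer $n$, the Weyl relation gives
\[
e^{-inZ_1}=F^\dagger e^{in(\hat z-4\pi\hat p)}F
=e^{-2\pi in^2}F^\dagger e^{in\hat z}e^{-4\pi in\hat p}F
=e^{in\hat z}e^{-4\pi in\hat p},
\]
because translation by $4\pi n$ commutes with the periodic function $F$. Since $u'$
is odd, $u'(Z_1)=-\sum_ninu_ne^{-inZ_1}$. Therefore
\[
Z_2=\pi\hat p-\tfrac12\sum_ninu_ne^{in\hat z}\bigl(1-e^{-4\pi in\hat p}\bigr).
\]
Using $\|(1-e^{-4\pi in\hat p})\psi\|\le4\pi|n|\,\|\hat p\psi\|$, we obtain
$\|Z_2\psi\|\le\pi(1+2A)/(2\sigma)$. Also $|u''|\le A$ and $u(0)=u'(0)=0$, so
$w(z)\le(1+A)z^2/2$. Summing over the coordinates proves the quantum bound.

The classical iterates obey \eqref{eq:Z} with commuting variables. As
$\sigma\to\infty$, the initial momentum tends to zero, and the initial position
modulo $2\pi$ tends to a uniform variable $\vartheta$. So the final position
converges in distribution to
\[
\zeta(\vartheta)=\tfrac12\bigl(u'(\vartheta+2u'(\vartheta))-u'(\vartheta)\bigr).
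\]
For the Rastrigin profile, $\zeta'(0)=A^2\ne0$. Hence $c_A=\EE\,w(\zeta(\vartheta))$
is positive, and Fatou's lemma finishes the proof.
\end{proof}

If $A>3\pi/2$, the Rastrigin profile has a false minimum in $(3\pi/2,2\pi)$. Place
every $s_j$ there. The central trajectory then never moves, at any depth and for
any angles, yet two quantum layers solve the problem. By
Corollary~\ref{cor:one}(b), no polynomial behaves in this way. This separates
CV-QAOA from its classical counterpart, and is not a claim of classical hardness.
Indeed, $2d$ function values at distant points locate the center of the bowl.

\section{Discussion and Outlook}\label{sec:outlook}

At fixed depth, interference changes the optimality gap of a polynomial by at most
a constant factor. Every polynomial that CV-QAOA solves is solved by one classical
trajectory with the same number of steps. A periodic term is enough to break this
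correspondence. A search for an unbounded gain over momentum descent should
therefore use non-polynomial costs, growing depth or degree, or high-dimensional
costs not covered by Corollary~\ref{cor:sparse}.

Two questions remain open. First, our proof gives no explicit bound on $K(d,k,p)$.
Remark~\ref{rem:dim} shows that it must grow with $d$, and we do not know whether
the growth is polynomial. A direct proof would probably also meet the challenge,
posed in~\cite{bkk}, of proving their theorem without positive characteristic.

Second, when $\Gcl_p(C)>0$, Theorem~\ref{thm:main}(iii) bounds the probability of a
near-optimal output away from one. For product instances this gave exponential
decay in $d$. For a general polynomial with $\Gcl_p(C)>0$, we do not know whether
the best probability of an $\varepsilon$-optimal output tends to zero with
$\varepsilon$.

\appendix

\section{Comparison of coefficients by reduction modulo a prime}\label{app:coef}

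In this appendix, we prove Proposition~\ref{prop:coef}. We first define $Y$ and $y$
over an arbitrary ring. We then compare them in positive characteristic, along
curves in characteristic zero, and finally at all real parameters.

\subsection{The recursion over a commutative ring}

Let $S$ be a commutative ring with a chosen element $i$ satisfying $i^2=-1$. The
Weyl algebra $\cA(S)$ is the $S$-algebra generated by $\hat x_a,\hat p_a$ for
$1\le a\le d$, subject to the canonical commutation relations. It is a free
$S$-module on the monomials $\hat\xv^\alpha\hat\pv^\mu$. If $S$ is a field, then
$\cA(S)$ has no zero divisors, because top-degree parts multiply as commutative
polynomials.

Let $\omega\in S^N$ list the coefficients of $V_1,T_1,\dots,V_p,T_p,q$, where $N$
depends only on $d,k,p$. If $(\Xv,\Pv)$ satisfies the canonical relations, then
\begin{equation}\label{eq:comm}
[g(\Xv),P_a]=i(\partial_ag)(\Xv),\qquad [X_a,g(\Pv)]=i(\partial_ag)(\Pv)
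\end{equation}
for every polynomial $g$. By the symmetry of second derivatives, the pairs
$(\Xv,\Pv-\nabla V(\Xv))$ and $(\Xv+\nabla T(\Pv),\Pv)$ satisfy the canonical
relations too. So \eqref{eq:heis} only evaluates polynomials at commuting
arguments, and it makes sense in $\cA(S)$.

Thus \eqref{eq:Yy} defines $Y(\omega)\in\cA(S)$ and $y(\omega)\in S[\xv_0,\xiv_0]$.
Both constructions commute with ring homomorphisms that respect $i$. In particular,
$Y_{\alpha\mu}$ and $y_{\alpha\mu}$ are fixed polynomials in $\omega$ with
coefficients in $\ZZ[i]$.

\subsection{Positive characteristic}

\begin{lemma}[Frobenius identity, after~\cite{bkk}]\label{lem:frobenius}
If $S$ has prime characteristic $\ell>k$, then
\[
Y^\ell=\sum_{\alpha,\mu}y_{\alpha\mu}^{\,\ell}\,\hat\xv^{\ell\alpha}\hat\pv^{\ell\mu}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:comm}, the elements $\hat x_a^\ell$ and $\hat p_a^\ell$ are central.
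Hence
\[
\Fr\Bigl(\sum c_{\alpha\mu}\xv_0^\alpha\xiv_0^\mu\Bigr)
=\sum c_{\alpha\mu}^\ell\hat\xv^{\ell\alpha}\hat\pv^{\ell\mu}
\]
defines a ring homomorphism from $S[\xv_0,\xiv_0]$ to $\cA(S)$. Say that
$Z\in\cA(S)$ \emph{matches} a polynomial $z$ if $Z^\ell=\Fr(z)$. We must show that
$Y$ matches $y$. We use two facts.

First, suppose that commuting elements $Z_1,\dots,Z_d$ match $z_1,\dots,z_d$. Then
$g(Z_1,\dots,Z_d)$ matches $g(z_1,\dots,z_d)$ for every polynomial $g$ over $S$.
This holds because the $\ell$th power map is a homomorphism on any commutative ring
of characteristic $\ell$.

Second, if $(\Xv,\Pv)$ satisfies the canonical relations and $\deg g\le k-1$, then
\begin{equation}\label{eq:jacobson}
(P_a+g(\Xv))^\ell=P_a^\ell+g(\Xv)^\ell .
\end{equation}
This is a case of Jacobson's formula, and we include the argument. Let $\tau$ be a
central indeterminate and put $H=\tau P_a+g(\Xv)$. Write $\ad_H=[H,\cdot\,]$. In
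characteristic $\ell$ we have $(r-s)^{\ell-1}=\sum_{n=0}^{\ell-1}r^ns^{\ell-1-n}$ for
commuting $r,s$. Apply this to left and right multiplication by $H$, and use
\eqref{eq:comm}:
\[
\frac{d}{d\tau}H^\ell=\sum_{n=0}^{\ell-1}H^nP_aH^{\ell-1-n}
=\ad_H^{\ell-1}(P_a)=i(-i\tau)^{\ell-2}(\partial_a^{\ell-1}g)(\Xv).
\]
The right side is zero because $\ell-1>\deg g$. So the coefficient of $\tau^n$ in
$H^\ell$ vanishes for $0<n<\ell$, which gives \eqref{eq:jacobson}. The same argument
applies with the roles of $\Xv$ and $\Pv$ exchanged.

The components of $(\hat\xv,\hat\pv)$ match those of $(\xv_0,\xiv_0)$. By the two
facts, matching is preserved by each half-step of \eqref{eq:heis} and
\eqref{eq:cl}. Therefore $\Xv_p$ matches $\xv_p$, and the first fact with $g=q$
completes the proof.
\end{proof}

\subsection{Curves of parameters}

When the coefficients of $Y$ are Laurent series in $t$, let $\ord Y$ be the least
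power of $t$ that occurs in any of them, with $\ord0=\infty$. Define $\ord y$ in the
same way. All Laurent series have finitely many negative powers.

\begin{lemma}[Equal orders]\label{lem:order}
For every $\omega\in\CC((t))^N$, we have $\ord Y(\omega)=\ord y(\omega)$.
\end{lemma}

\begin{proof}
We first prove the statement with $\CC$ replaced by a field $\kappa$ of
characteristic $\ell>k$ that contains $i$. If $Y=t^m(Y_0+tY_1+\cdots)$ with
$Y_0\in\cA(\kappa)$ nonzero, then $Y_0^\ell\ne0$. Hence $\ord Y^\ell=\ell\ord Y$,
which also holds when $Y=0$. The monomials in Lemma~\ref{lem:frobenius} are
distinct, so that lemma gives $\ord Y^\ell=\ell\ord y$. Thus the orders agree.

Now suppose they differ for some $\omega\in\CC((t))^N$. Let $m$ be the smaller
order, which is finite. Let $c\in\CC$ be a nonzero coefficient of $t^m$ in whichever
of $Y,y$ has order $m$. Truncating $\omega$ at a sufficiently high power of $t$
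changes no term of $Y$ or $y$ of order at most $m$. We may therefore assume that the
entries of $\omega$ are Laurent polynomials.

Let $S_0\subset\CC$ be the ring generated by $i$, $1/k!$, $1/c$ and the finitely
many coefficients of $\omega$. It contains $c$. Let $\kappa$ be the quotient of
$S_0$ by a maximal ideal. A field that is finitely generated as a ring is finite, by
the general Nullstellensatz~\cite[Theorem~4.19]{eisenbud}. So $\kappa$ has prime
characteristic $\ell$, and $\ell>k$ because $k!$ is a unit.

Reduce $\omega$ to $\kappa((t))^N$. The unit $c$ stays nonzero, so one of $Y,y$ still
has order $m$. Reduction cannot lower an order, so the other still has order greater
than $m$. This contradicts the first paragraph.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:coef}}

We use two standard facts from real algebraic geometry~\cite{bcr}. A semialgebraic
family of nonempty sets has a semialgebraic choice function. A semialgebraic
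function on $(0,1)$ is given, for all small $t>0$, by a convergent Laurent series in
$t^{1/n}$ for some $n\ge1$.

For $\omega\in\RR^N$, the functions $\|Y(\omega)\|^2$ and $\|y(\omega)\|^2$ are
nonnegative real polynomials. Call them $f$ and $g$, in either order, and suppose
that there is no constant $M$ with $f\le Mg$ on $\RR^N$. Then the set
$\{\omega:g(\omega)<tf(\omega)\}$ is nonempty for every $t\in(0,1)$. Choose a point
in it semialgebraically, and replace $t$ by a power $t^n$. We obtain convergent real
Laurent series $\omega(t)$ such that
\[
0\le g(\omega(t))<t^nf(\omega(t))\qquad\text{for all small }t>0 .
\]
The curve may have poles, so this covers parameters that tend to infinity. The
inequality shows that $f(\omega(t))$ is a nonzero series of smaller order than
$g(\omega(t))$. But the orders of these two sums of squared moduli are $2\ord Y$ and
$2\ord y$, which are equal by Lemma~\ref{lem:order}. This contradiction proves both
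inequalities. \qed

\section{From coefficients to vacuum expectations}\label{app:vac}

In this appendix, we prove Proposition~\ref{prop:vac}. The algebra $\cA=\cA(\CC)$
acts on the space $\cA\phi$ of polynomials multiplied by $\phi$. This action is
faithful, since a differential operator that annihilates every such function is
zero. Let $\mathcal N$ be the set of $Z\in\cA$ of degree at most $D$ such that
\begin{equation}\label{eq:cone}
\braket{\psi|Z|\psi}\ge0\quad\text{for all }\psi\in\cA\phi,
\qquad
\ad_Z^D(\hat x_a)=\ad_Z^D(\hat p_a)=0\quad\text{for all }a .
\end{equation}
The set $\mathcal N$ is closed in a finite-dimensional space, and it is invariant
under multiplication by positive scalars.

\begin{lemma}[Strict positivity]\label{lem:positive}
If $Z\in\mathcal N$ and $\braket{\phi|Z|\phi}=0$, then $Z=0$.
\end{lemma}

\begin{proof}
By the first condition in \eqref{eq:cone}, $Z$ defines a positive semidefinite
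Hermitian form on $\cA\phi$. The Cauchy--Schwarz inequality for this form gives
$\braket{\psi|Z|\phi}=0$ for every $\psi\in\cA\phi$. Hence $Z\phi=0$.

It follows that $Z^nW\phi=\ad_Z^n(W)\phi$ for every $W\in\cA$ and every $n$. The
derivation $\ad_Z$ is nilpotent on the generators of $\cA$. By the Leibniz rule,
$\ad_Z^n(W)=0$ for all sufficiently large $n$. So every $\psi\in\cA\phi$ is
annihilated by a power of $Z$. If $Z^n\psi=0$ with $n\ge2$, then symmetry gives
\[
\|Z^{n-1}\psi\|_{L^2}^2=\braket{Z^{n-2}\psi|Z^n\psi}=0 .
\]
By descent on $n$, we get $Z\psi=0$. Faithfulness now gives $Z=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vac}]
We check that $Y=U^\dagger q(\hat\xv)U$ belongs to $\mathcal N$. Positivity follows
from $q\ge0$. Let $W$ be one of the $\hat x_a,\hat p_a$. Each of the $2p$ gates
multiplies degrees by at most $k$, so $UWU^\dagger$ is a differential operator of
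order at most $k^{2p}<D$. A commutator with $q(\hat\xv)$ lowers the order of a
differential operator, and annihilates operators of order zero. Therefore
\[
\ad_Y^D(W)=U^\dagger\,\ad_{q(\hat\xv)}^D(UWU^\dagger)\,U=0 .
\]
By Lemma~\ref{lem:positive}, the continuous function $Z\mapsto\braket{\phi|Z|\phi}$
is positive on the compact set $\{Z\in\mathcal N:\|Z\|=1\}$. Its minimum there
depends only on $d$ and $D$, and scaling gives the first inequality. The second is
the Cauchy--Schwarz inequality. The third holds because $Z\mapsto Z\phi$ is linear
on the finite-dimensional space of operators of degree at most $D$.
\end{proof}

\end{document}
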